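\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf NUMBER OF MARKOV STATES NEEDED TO REPRODUCE FIRING STATISTICS OF SPIKING NEURONS WITH DELAYED FAST INHIBITION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite network of threshold-type neurons, such as leaky integrate-and-fire or binding neurons. Each neuron receives its own Poisson stream and needs at least two impulses to fire. The neurons are joined by lines with fixed delays, and an impulse leaving a line returns its target to rest. A line may hold one, several or arbitrarily many impulses. We ask how many states a continuous-time hidden Markov model needs to reproduce the joint distribution of all the spike trains, with total variation error at most $\eps(1+t)$ on every interval $[0,t]$. We prove that for every such network with at least one line this number is $\eps^{-2+o(1)}$ as $\eps\to0$, both from rest and in the stationary regime. The constants depend on the network. The exponent is independent of the neuronal models, of the wiring and of the capacities of the lines.

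The answer is different for a finite-state device which receives the input of one self-inhibiting neuron and must repeat its spikes with error probability $\eps$. If the line can hold $k$ impulses, such a device needs at least of order $\eps^{-k}$ states. For a line of unlimited capacity no power of $1/\eps$ is enough.
\end{abstract}

\section{Introduction}

Cortical spike trains look random, and they are often described by a Poisson process, \cite{Shadlen}. In a number of brain areas this description fails, \cite{Maimon}. A common remedy is to let the firing depend on a hidden state, which moves between finitely many values as a Markov chain, e.g.\ \cite{Abeles}. The Poisson process is the model of this kind with one state. Gamma renewal processes of integer order and Markov-modulated Poisson processes belong to the same family. The number of states is a natural measure of how simple such a description is.

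How simple can the description be if neurons interact with delays? Vidybida and Shchur \cite{VS} calculated the probability density function (pdf) of interspike intervals (ISIs) for a neuron with delayed fast inhibitory feedback. They found a jump at the delay time and concluded that it rules out approximation by a Poisson or another simple process. The jump persists under renewal stimulation, \cite{ShV}. It is also known that the output ISIs do not form a Markov chain of any order, \cite{KV,V1508}. The paper \cite{V1508} ends by asking to what extent the output can nevertheless be approximated by a Markov or renewal process. These results concern one neuron and a line which holds at most one impulse.

On the side of Markov modeling, finite-state models are weakly dense among marked point processes, \cite{AK}. A delay made of $m$ states has relative standard deviation at least $m^{-1/2}$, \cite{AS}; see also \cite{OC} for lower bounds on exact representations. The usual way to treat a system with delays is to replace each running delay with such a block and to take the product of the blocks, see e.g.\ \cite{KKR}. For $k$ impulses in transit and precision $\eps$ this gives about $\eps^{-2k}$ states. One might therefore expect an exponent which grows with the network, and no polynomial bound when the number of impulses in the lines is unlimited.

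In this paper we show that this expectation is wrong. We consider any finite network of Poisson-driven neurons with threshold at least 2, joined by at least one delayed line with the fast inhibitory action of \cite{VS}, see Sec.~\ref{methods}. The least number of Markov states which reproduces the joint statistics of all its spike trains with error $\eps$ per unit time is
$$
N(\eps)=\eps^{-2+o(1)},
$$
see Theorem~\ref{main}. Thus an arbitrary fixed network has the same exponent as the single neuron with a one-impulse line. We are not aware of an earlier polynomial bound even for one neuron with a line of unlimited capacity.

The upper bound is the main part of the work, Secs.~\ref{timers}--\ref{assembly}. The delay of a spike has to be known with precision $\varrho$ only if something else happens within $\varrho$ of its arrival. This has probability of order $\varrho$ and requires a clock with about $\varrho^{-2}$ states. Our model chooses the precision at the moment of firing, and then generates a future for which that choice was the right one. Telescoping over precisions and discarding improbable products are the ideas behind sparse grids \cite{Smolyak} and multilevel simulation \cite{Giles}. Related dyadic mixtures are used in \cite{LiElGamal}. What has to be added here is a realization of the telescoping terms by small Markov chains with nonnegative rates, and a bound on their joint size when the number of impulses is unbounded.

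Further, we derive the lower bound from the jump at the delay time, Secs.~\ref{laplace} and \ref{lower}. It holds for Markov models of arbitrary structure.

Finally, we consider finite-state devices which receive the input stream from outside and must repeat the neuron's spikes. For them the exponent does grow with the capacity of the line, see Theorem~\ref{driven}. That generating a process can take much less memory than predicting it was observed in another setting in \cite{LohrAy}.

\section{Methods}\label{methods}

\subsection{Class of neuronal models}

A neuron is described by its depolarization
$$
V(t)=h\sum_i y(t-t_i),
$$
where the sum is over the excitatory impulses received since the neuron was last put at rest. We impose the following conditions, which follow those of \cite{VS} with a fixed impulse height $h>0$.
\begin{itemize}
\item Cond0: As soon as $V(t)>V_0$, the neuron fires a spike and is put at rest.
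\item Cond1: The excitatory impulses form a Poisson stream of intensity $\lambda>0$. The streams of different neurons are independent.
\item Cond2: The decay law $y:[0,\infty)\to[0,1]$ is nonincreasing, and $y(0)=y(0+)=1$.
\item Cond3: The threshold $n$, defined by $(n-1)h\le V_0<nh$, is at least 2.
\end{itemize}
The leaky integrate-and-fire neuron, the perfect integrator and the binding neuron are covered. The parameters $\lambda,h,V_0,y$ may differ from neuron to neuron. By Cond2 there is $r_0>0$ with $nh\,y(r_0)>V_0$. Any $n$ impulses received within time $r_0$ cause a spike, unless inhibition intervenes.

\subsection{Type of connections}

A network has finitely many neurons and finitely many lines. Each line leads from a source neuron to a target neuron, and the two may coincide.
\begin{itemize}
\item Prop1: Each line has a fixed positive delay.
\item Prop2: Each line has a capacity $K\in\{1,2,\dots,\infty\}$. A spike of the source enters the line if the line holds fewer than $K$ impulses.
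\item Prop3: An impulse leaving the line puts the target at rest and has no other effect.
\end{itemize}
Prop3 is the idealized fast {\em Cl}-type inhibition; its biological motivation is discussed in \cite{VS}. The system of that paper is one neuron with one line and $K=1$.

We assume that there is at least one line, and denote the distinct delays by $\Delta_1<\dots<\Delta_d$. We put $\Delta_0=0$. The network is at rest if all its neurons are at rest and all its lines are empty.

\subsection{Markov models}

A {\em Markov model} with $N$ states is a time-homogeneous continuous-time Markov chain on $N$ states, in which each transition is either silent or emits a spike of a specified neuron. Several kinds of transition may join the same pair of states, and a transition may lead from a state to itself. There is no restriction on the rates.

We say that a model has error at most $\eps$ if
\begin{equation}\label{error}
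|\Prob_{\rm network}(A)-\Prob_{\rm model}(A)|\le\eps(1+t)
\end{equation}
for every $t>0$ and every event $A$ determined by the spike trains of all neurons on $[0,t]$. Let $N(\eps)$ be the least number of states of such a model.

This definition is used in two regimes. In the first, the network starts at rest, and the model has any initial distribution. In the second, the network and the model are both stationary. The stationary regime of the network is described in Sec.~\ref{timers}.

\section{Results}

\subsection{Number of states: general statements}

\begin{theorem}\label{main}
Let a finite network with at least one line satisfy Cond0--Cond3 and Prop1--Prop3. There is $c>0$ such that, for every $\eta>0$ and all sufficiently small $\eps$,
$$
\frac{c\,\eps^{-2}}{\log(1/\eps)}\le N(\eps)\le\eps^{-2-\eta}.
$$
This holds both from rest and in the stationary regime.
\end{theorem}

A {\em driven model} is a finite-state Markov model which, in addition, makes a random transition at each impulse of an external input stream and may emit a spike at that moment. Its own randomness is independent of the stream.

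\begin{theorem}\label{driven}
Let one neuron satisfying Cond0--Cond3 inhibit itself through one line of delay $\Delta$ and capacity $K$, and let the system start at rest. For every integer $1\le k\le K$ there is $c_k>0$ with the following property. If a driven model receives the same input stream and, with probability at least $1-\eps$, emits the same spikes as the neuron on $[0,2\Delta]$, then it has at least $c_k\eps^{-k}$ states.
\end{theorem}

For the upper bound we fix $\theta\in(0,1)$, take a large integer $L$, and put
$$
\delta=e^{-L}.
$$
The letters $C,c,\gamma$ denote positive constants which may change from line to line. They depend on the network and on $\theta$, but never on $L$.

\subsection{Neuron as a set of timers}\label{timers}

Consider an isolated neuron which receives its first impulse at time 0, and let $\xi$ be the time of its first spike. Each interval of length $r_0$ contains $n$ impulses with a fixed positive probability, so $\xi$ has an exponential tail. Firing can occur only at an input impulse. Therefore $\xi$ has the pdf
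$$
\nu(t)=\lambda\,\Prob\{\xi>t,\ V(t)>V_0-h\}\le\lambda .
$$
Between impulses $V$ does not increase. Hence the set $\{t<\xi: V(t)>V_0-h\}$ is a union of disjoint intervals, whose number is at most the number of impulses before $\xi$. Let $\sigma$ be $\lambda$ times the mean counting measure of these intervals $(a,b)$. Then, for almost every $t$,
\begin{equation}\label{intervals}
\nu(t)=\int\one_{(a,b)}(t)\,\sigma(da,db),\qquad\int e^{\gamma b}\,\sigma(da,db)<\infty .
\end{equation}
Considering exactly $n-2$ further impulses shows that $\nu>0$ on $(0,r_0)$.

The ISI pdf without feedback, $p^0$, is the convolution of $\lambda e^{-\lambda t}$ with $\nu$, as in \cite{V2015}. Thus $(p^0)'=\lambda(\nu-p^0)$. Both $\nu$ and $p^0$ are at most $\lambda P^0$, where $P^0(t)=\int_t^\infty p^0$. It follows that the hazard $\phi=p^0/P^0$ satisfies
\begin{equation}\label{hazard}
\phi(0)=0,\qquad 0<\phi(t)\le\lambda\quad(t>0),\qquad|\phi'|\le2\lambda^2 .
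\end{equation}

The network can now be described as follows. For each neuron, {\em timers} are started at the points of a Poisson process of intensity $\lambda$, with independent durations distributed as $\xi$. A timer is {\em live} if its neuron has no live timer when it starts. It ceases to be live when an inhibitory impulse reaches that neuron. If a timer is still live when it ends, the neuron fires. All other timers run to their ends without effect.

To see that this gives the correct spike trains, let each timer have a private Poisson stream which determines its duration. Feed the neuron from the process of starts while it has no live timer, and from the private stream of the live timer otherwise. The switching occurs at stopping times, so the resulting inputs are again independent Poisson streams.

We call the starts and ends of all timers {\em events}. The set of events does not depend on what the network does. Inhibitory arrivals between two consecutive events cause no spikes, and their order is immaterial. So, to run the network, it is enough to know for each spike at a time $x$ and each later event at a time $t$ the {\em zone}
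$$
\#\{i:\ \Delta_i<t-x,\ 1\le i\le d\}.
$$

A start which finds no running timer and no spike during the preceding time $\Delta_d$ begins a new {\em cycle}. The cycles are independent and identically distributed.

We use the following standard fact. If intervals with independent lengths of a fixed distribution with an exponential tail are started at Poisson points, then the first connected component of their union has a length with an exponential tail. This is the busy period of the infinite-server queue, and the fact follows from the formula for its Laplace transform, \cite{Takacs}. Applied to the timers prolonged by $\Delta_d$, it shows that the cycle length $T$ has an exponential tail. The stationary regime is the stationary version of this regenerative process.

\subsection{Markov states for a timer}

We first replace $\xi$ with a mixture of Erlang distributions in which large components are rare.

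\begin{lemma}\label{timerlemma}
For large $L$ there are random integers $j\ge0$, $m\ge1$ and a random variable $\xi'$, coupled with $\xi$, such that, given $(j,m)$, the variable $\xi'$ is a sum of $m$ independent exponential stages of rate $4^j$, and
\begin{equation}\label{timerbounds}
\Prob\{\xi'\ne\xi\}\le\delta,\qquad\E e^{\gamma\xi'}\le C,\qquad
\E\big[(1+\xi')(4^j+m)^{\theta/2}\big]\le CL^{\theta/2}.
\end{equation}
\end{lemma}

\begin{proof}
Draw $(a,b,\xi)$ from the probability measure $\one_{(a,b)}(\xi)\,\sigma(da,db)\,d\xi$, see (\ref{intervals}). Take an independent Poisson counting process $\Pi$ of unit rate. For $i=0,1,\dots$ put $m_i=1+\Pi(4^i\xi)$, and let $\Gamma_i$ be the Erlang distribution with $m_i$ stages of rate $4^i$. Let $j$ be the first $i$ with $\Gamma_i((a,b))\ge1-\delta$, and put $m=m_j$.

Fix $(a,b,\xi)$ and put $\varrho=\min(\xi-a,b-\xi)\le\xi$. A sum of $m_i$ unit exponentials has moment generating function $(1-u)^{-1}\exp(4^i\xi u/(1-u))$. Chernoff's bound with $u=\pm\varrho/(4\xi)$, followed by Markov's inequality, gives
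$$
\Prob\{j>i\mid a,b,\xi\}\le\delta^{-1}\E[1-\Gamma_i((a,b))\mid a,b,\xi]\le C\exp(L-c\,4^i\varrho^2/\xi).
$$
So $j$ is finite, and the conditional mean of $4^j$ is at most $C(1+L\xi/\varrho^2)$. By optional stopping, the conditional mean of $m$ is $1+\xi\,\E[4^j\mid a,b,\xi]$. Hence
\begin{equation}\label{condmean}
\E[4^j+m\mid a,b,\xi]\le CL(1+b)^2(1+\varrho^{-2}).
\end{equation}

As a function of $\xi$, the likelihood of $m_0,\dots,m_i$ is proportional to $\xi^{m_i-1}e^{-4^i\xi}$. Therefore, given $a,b,j,m_0,\dots,m_j$, the variable $\xi$ has the distribution $\Gamma_j$ conditioned on $(a,b)$. We can draw $\xi'$ from $\Gamma_j$ itself so that $\xi'\ne\xi$ with probability at most $\delta$.

An Erlang variable exceeds half its mean with probability at least $1/8$, by the Paley--Zygmund inequality. For $\delta<1/8$ the mean of $\Gamma_j$ is thus at most $2b$. Its rate is at least 1, so its exponential moment of order $\gamma\le1/2$ is at most $e^{4\gamma b}$. With (\ref{intervals}) this gives the second bound in (\ref{timerbounds}). By (\ref{condmean}) and Jensen's inequality, the last expectation in (\ref{timerbounds}) is at most
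$$
CL^{\theta/2}\int(1+b)^2\int_a^b(1+\varrho^{-\theta})\,d\xi\;\sigma(da,db)\le CL^{\theta/2}.\qedhere
$$
\end{proof}

From now on timers carry labels $(j,m)$ and have durations $\xi'$. We compare with the original durations in Sec.~\ref{assembly}.

\subsection{Markov states for a delay}\label{clocks}

Fix an integer $j_0\ge0$ with $8\cdot2^{-j_0}\le\min_i(\Delta_i-\Delta_{i-1})$. For each {\em level} $j_0\le j\le L$ we construct a clock. It locates all the delays with precision $2^{-j}$, and at a small extra cost it also imitates the clock of the preceding level.

\begin{lemma}\label{clocklemma}
For large $L$ and each level $j$ there is a Markov chain with at most $CL^24^j$ states whose run marks $d$ successive disjoint time intervals, the narrow windows. If $j>j_0$, it also marks $d$ successive disjoint wide windows, the $i$th of which contains the $i$th narrow one. The current state tells whether a narrow or a wide window is open, and how many narrow windows have closed. Moreover:
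\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, for every $i$ the $i$th narrow window contains $\Delta_i$ and lies within $2^{1-j}$ of it.
\item[(b)] For $j>j_0$, the joint distribution of the wide windows is within total variation distance $\delta$ of that of the narrow windows of level $j-1$.
\item[(c)] For $t\ge0$, the last narrow window closes after time $2\Delta_d+t$ with probability at most $\delta e^{-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=2^{-j}$ and $R=BL4^j$, where $B$ is a large constant. The constants in the probability estimates below do not depend on $B$. Let the clock tick as a Poisson process of rate $R$. Its $i$th narrow window lasts from tick number $\lfloor R(\Delta_i-w)\rfloor$ to tick number $\lfloor R(\Delta_i+w)\rfloor$.

By Chernoff's bound, these ticks all occur within $w/2$ of the times $\Delta_i\pm w$, except with probability $Ce^{-cRw^2}=Ce^{-cBL}$. The probability in (c) is at most $e^{-cR(2\Delta_d+t)}$. This proves (a) and (c) for large $B$.

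Let $j>j_0$. Mark each tick independently with probability $1/4$. The marked ticks form the Poisson process of level $j-1$, and we take its narrow windows as our wide ones. Let $X_i^-$ and $X_i^+$ be the numbers, among all ticks, of the ticks which open and close the $i$th wide window. The sequence $X_1^-,X_1^+,\dots,X_d^-,X_d^+$ has independent increments and is independent of the tick times.

Remembering this sequence would take too many states. We therefore condition it on $G=G_1\cap G_2$, where
\begin{align*}
G_1&=\{|X_i^\pm-R(\Delta_i\pm2w)|\le Rw/2\text{ for all $i$ and both signs}\},\\
G_2&=\{\text{every $X_i^-$ is divisible by }2^j\}.
\end{align*}
This does not change the distribution of the tick times, so (a) and (c) remain true. On $G_1$ the wide windows contain the narrow ones. By Chernoff's bound, $G_1$ fails with probability at most $Ce^{-cBL}$.

To prove (b), let $\mathcal M$ denote the marked process before conditioning, and put $X_0^-=0$. Given $\mathcal M$, the differences $X_i^--X_{i-1}^-$ are constants plus independent Poisson variables. Their means are at least $cR$, except on an event of probability $Ce^{-cBL}$. For a Poisson variable $Z$ of mean $\mu$, an integer $q\ge2$ and any residue $l$, summation over the $q$th roots of unity gives
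$$
|q\,\Prob\{Z\equiv l\bmod q\}-1|\le q\,e^{-\mu(1-\cos(2\pi/q))}\le q\,e^{-8\mu/q^2}.
$$
We apply this with $q=2^j$, for which $R/q^2=BL$. For $Y=2^{jd}\,\Prob(G\mid\mathcal M)$ we obtain
$$
\E|Y-1|\le C2^{dL}e^{-cBL}\le\delta,
$$
provided that $B$ is large. The conditioned distribution of $\mathcal M$ has density $Y/\E Y$ with respect to the original one. Their total variation distance is at most $\E|Y-1|$, which proves (b).

It remains to count states. The event $G$ restricts each term of the sequence separately, so the conditioned sequence is still a Markov chain. Each $X_i^-$ now has at most $BL+1$ values. The clock stores the tick count, the index $i$ of the current or next wide window, and $X_i^-$. Inside a wide window it decides at each tick whether this is tick $X_i^+$, using the appropriate conditional probability given $X_i^-$. If so, it draws $X_{i+1}^-$ given $X_i^+$, which is the current count, and forgets $X_i^-$. After the last window it stays in a terminal state. This takes at most $CR(BL+1)\le CL^24^j$ states.
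\end{proof}

Now fix the set of events, and start a clock at the end $x$ of some timer. At each later event the clock {\em reports}, as the zone, the number of narrow windows which have closed. Call the run {\em accepted} if no event falls in a narrow window and, for $j>j_0$, some event falls in a wide window.

Acceptance is decided by the first event at which zone $d$ is reported. Indeed, if that event is not in a wide window, then all wide windows have already closed. We stop the run at that event. One extra bit of memory suffices to check acceptance.

Let $\Phi_j$ be the probability that the narrow windows of level $j$ contain no event. The acceptance probability is $\Phi_{j_0}$ at level $j_0$. At a level $j>j_0$ it is within $\delta$ of $\Phi_j-\Phi_{j-1}$, by the inclusion of the windows and (b). Hence
\begin{equation}\label{telescope}
\Big|\sum_{j=j_0}^{i}\Prob\{\text{the run of level $j$ is accepted}\}-\Phi_i\Big|\le L\delta,\qquad j_0\le i\le L .
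\end{equation}
Add up, over all levels, the distributions of the runs restricted to the accepted ones, and divide by $1+L\delta$. By (\ref{telescope}) the result has mass at most 1. We assign the missing mass to an outcome called failure. A sample from the resulting probability distribution is a {\em certificate} for $x$.

Let $\varrho(x)$ be the distance from $\{x+\Delta_1,\dots,x+\Delta_d\}$ to the set of events, and let
$$
j(x)=\min\{j\ge j_0:\ 2^{1-j}<\varrho(x)\}.
$$
If $j(x)\le L$, then $\Phi_{j(x)}\ge1-\delta$ by (a). An accepted run whose windows are as in (a) reports only true zones. Thus, whenever $j(x)\le L$,
\begin{equation}\label{goodcert}
\Prob\{\text{the certificate is a run of level $\le j(x)$ with true reports}\}\ge1-CL\delta .
\end{equation}

\subsection{Number of states in use}

Assign to a timer with label $(j,m)$ the {\em cost} $L(4^j+m)$, and to a clock of level $j$ the cost $L^24^j$. Start the network at rest, with the durations $\xi'$ and the exact delays, and put
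$$
H(t)=\prod_{\text{timers running at }t}L(4^j+m)\prod_{\text{spikes at }x\in[t-\Delta_d,t]}L^24^{j(x)} .
$$
Here a timer counts as running at its start but not at its end.

\begin{lemma}\label{costlemma}
For large $L$ and every interval $I=[l,l+1]$ with $l\ge0$,
$$
\E\sup_{t\in I}H(t)^{\theta/2}\le\exp(CL^\theta).
$$
\end{lemma}

\begin{proof}
Let $U$ be the Poisson process of timers whose lifetimes meet $[l-\Delta_d,\,l+1+2\Delta_d]$. Its intensity measure $\rho$ is finite. For a timer $\tau$ ending at $x$ and a timer $\tau'$, put
$$
\kappa(\tau,\tau')=\sum|t'-x-\Delta_i|^{-\theta}.
$$
The sum is over $1\le i\le d$ and over the two events $t'$ of $\tau'$, and only terms with $|t'-x-\Delta_i|\le\Delta_1/4$ are kept. Thus $\kappa(\tau,\tau')$ vanishes unless $\tau'$ ends later than $\tau$.

If $j(x)>j_0$, then $\varrho(x)\le\Delta_1/4$ and $2^{j(x)}\le4/\varrho(x)$. So every spike occurring in $H(t)$, $t\in I$, satisfies
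$$
2^{\theta j(x)}\le C\Big(1+\sum_{\tau'\in U}\kappa(\tau,\tau')\Big).
$$

The timers which produce spikes of one neuron have disjoint lifetimes. Hence the sum of $\min(\xi',1)$ over the spikes occurring in $H(t)$ is bounded by a constant. For any $s>0$ we may therefore attach the factor $e^{-s\min(\xi',1)}$ to each of these spikes, at the price of one factor $e^{Cs}$. At a given moment a timer contributes to at most one of the two products in $H$. Consequently
\begin{equation}\label{product}
\sup_{t\in I}H(t)^{\theta/2}\le e^{Cs}\prod_{\tau\in U}\Big(g(\tau)+\sum_{\tau'\in U}k(\tau,\tau')\Big),
\end{equation}
where
$$
g(\tau)=\big(L(4^j+m)\big)^{\theta/2}+CL^\theta\ge1,\qquad
k(\tau,\tau')=CL^\theta e^{-s\min(\xi',1)}\kappa(\tau,\tau'),
$$
and $j,m,\xi'$ belong to $\tau$.

By (\ref{timerbounds}), $\bar g=\int g\,d\rho\le CL^\theta$. For a fixed duration of $\tau$, the integral of $\kappa$ over its end $x$ is bounded uniformly in $\tau'$, because $\theta<1$. Also $\nu\le\lambda$ gives $\E e^{-s\min(\xi',1)}\le\lambda/s+e^{-s}+\delta$. Taking for $s$ a sufficiently large multiple of $L^\theta$, we get
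$$
\sup_{\tau'}\int k(\tau,\tau')\,\rho(d\tau)\le\tfrac18 .
$$

Suppose that $U$ has $q$ points, and expand the product in (\ref{product}). In each term every point either carries a factor $g$, or carries a factor $k$ and an arrow to another point. Arrows lead to later ends, so they form a forest. Integrate successively over points with no incoming arrow. Each factor $g$ gives $\bar g$, and each factor $k$ gives at most $1/8$. All terms together give at most $(\bar g+q/8)^q$. Using $u^q/q!\le2^{-q}e^{2u}$, we see that the expectation of the product is at most
$$
\sum_{q\ge0}\frac{(\bar g+q/8)^q}{q!}\le e^{2\bar g}\sum_{q\ge0}\big(e^{1/4}/2\big)^q\le3e^{2\bar g}.\qedhere
$$
\end{proof}

\subsection{Upper bound}\label{assembly}

{\em A weighted scheme.} A state is a finite list of running timers and clocks, in order of creation. For a timer we record its neuron, whether it is live, $j$, and the number $m$ of remaining stages. For a clock we record its level, its state, its extra bit, and the set of lines in which its spike is still traveling. Stages, ticks and timer starts occur at their natural rates. At an event the following is done.
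\begin{enumerate}
\item[a:] If a clock is in a narrow window, the transition is forbidden. Otherwise the extra bits are updated.
\item[b:] Impulses whose delays have elapsed according to the reported zones leave their lines. The timers of their targets cease to be live.
\item[c:] Clocks reporting zone $d$ are removed. If one of their runs is not accepted, the transition is forbidden.
\item[d:] The event acts as in Sec.~\ref{timers}. If it produces a spike, the spike enters the outgoing lines which have room, and a clock is added. There is one transition for each level and each initial state of this clock. Its weight is the rate of the event times the probability of that initial state, divided by $1+L\delta$.
\end{enumerate}
The other allowed transitions have their rates as weights. A cycle begins with one new live timer. It ends at a start for which the list is empty after step c; this start belongs to the next cycle.

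The cost of a list is the product of the costs of its items. We forbid all lists of cost greater than $e^L$. By Lemma~\ref{clocklemma}, the sum of $\mathrm{cost}^{-1/\theta}$ over all possible single items is at most
$$
C\sum_{j\ge0}(L^24^j)^{1-1/\theta}+C\sum_{j\ge0}\sum_{m\ge1}\big(L(4^j+m)\big)^{-1/\theta}\le\tfrac12
$$
for large $L$. The same sum over all lists is then at most 2. So the number of allowed lists is at most
\begin{equation}\label{count}
2e^{L/\theta}.
\end{equation}

Let $r(z)$ be the total natural rate of stages, ticks and starts in the state $z$, including forbidden ones. The weight of a path is the product of its initial probability, its transition weights, and a factor $e^{-r(z)u}$ for each stay of length $u$ in a state $z$. This defines a measure $\mu'$ on completed cycles.

{\em Comparison with the network.} The measure $\mu'$ has the following probabilistic meaning. Draw all timers on $[0,\infty)$. Given them, draw independent certificates for all their ends. Run the network from rest, using for each spike the reports of its certificate. Abort if a needed certificate is a failure or if the cost exceeds $e^L$.

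Then $\mu'$ is the distribution of the first cycle, restricted to the outcomes in which it is completed. Indeed, the unused certificates integrate to one. Each used certificate contributes the distribution of an accepted clock run divided by $1+L\delta$, and its acceptance depends only on events up to the end of the cycle. In particular, $\mu'$ has mass at most 1.

Let $\mu$ be the distribution of a cycle of the original network, realized on the same probability space with the durations $\xi$. When comparing cycles we retain only their length $T$ and their spikes.

By Lemma~\ref{clocklemma}(c), the last narrow window of each certificate closes by time $2\Delta_d+E$, where the variables $E$ can be chosen as independent unit exponentials, independent of the timers. Prolong each timer to the length $\xi+\xi'+2\Delta_d+E$. Let $T^*$ be the first start after the first busy period of these prolonged timers. The original first cycle ends by $T^*$, and so does the new one unless it is aborted. By (\ref{timerbounds}) the prolonged lengths are stochastically dominated by a distribution with an exponential tail which does not depend on $L$. Hence $\Prob\{T^*>t\}\le Ce^{-\gamma t}$. Put $t_0=L/\gamma$.

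The two cycles coincide if the following four conditions hold:
\begin{itemize}
\item $T^*\le t_0$;
\item $\xi=\xi'$ for all timers started by $t_0$;
\item $H(t)\le e^L$ for all $t\le t_0$;
\item every timer end $x\le t_0$ with $j(x)\le L$ has a certificate as in (\ref{goodcert}).
\end{itemize}
This follows by induction over the events. The third condition gives $j(x)\le L$ for every spike, so all reports are true. Just after an event at time $t$ the cost of the list is at most $H(t)$, and between events the cost does not increase.

The four conditions fail with probabilities at most $C\delta$, $CL\delta$, $CL\exp(CL^\theta-\theta L/2)$ and $CL^2\delta$, respectively. For the third one we used Lemma~\ref{costlemma} and Markov's inequality. Together with the tail bound for $T^*$, this gives
\begin{equation}\label{cycles}
\int(1+T)\,d|\mu-\mu'|\le\eps_L,\qquad\eps_L=\exp(-\theta L/2+CL^\theta).
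\end{equation}
The same holds, with $C\eps_L$, for the probability measure $\tilde\mu$ obtained by normalizing $\mu'$.

{\em The Markov model.} Let $q(z,z')$ be the transition weights, and let $\psi(z)$ be the total weight of the ways to complete the cycle from $z$. Put $\psi=1$ at the end of the cycle. Since $\mu'$ is finite, $\psi$ is finite on all reachable states. Keep only the reachable states with $\psi>0$. Conditioning on the first transition gives
$$
r(z)\psi(z)=\sum_{z'}q(z,z')\psi(z').
$$
Thus the numbers $q(z,z')\psi(z')/\psi(z)$ are rates of a Markov chain with total rate $r(z)$ out of $z$. This is Doob's transform. Multiply the initial probabilities by $\psi$ and normalize them. The factors $\psi$ cancel along a path, so this chain produces a cycle with distribution $\tilde\mu$. Restart it whenever a cycle ends. For the regime from rest, add one state in which it waits for the first timer. By (\ref{count}) we have a Markov model with at most $2e^{L/\theta}+1$ states.

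Couple the model and the network cycle by cycle. The mean number of cycles of the network beginning in $(0,t]$ is at most $Ct$, since each begins at a start. So the probability of a disagreement in one of them is at most $C\eps_Lt$.

In the stationary regime we must also couple the cycles covering time 0. This cycle and the position $u$ of time 0 in it have the distribution $\one_{\{0<u<T\}}\,du\,d\mu/\int T\,d\mu$, and likewise for $\tilde\mu$. By (\ref{cycles}) these distributions differ by at most $C\eps_L$.

In both regimes (\ref{error}) therefore holds with $C\eps_L$. Given $\eps$, we can take $L=(2/\theta+o(1))\log(1/\eps)$, which gives
$$
N(\eps)\le\eps^{-2/\theta^2-o(1)} .
$$
Since $\theta<1$ is arbitrary, the upper bound in Theorem~\ref{main} is proved.

\subsection{Laplace transform of a Markov waiting time}\label{laplace}

A jump of a pdf at $\Delta$ makes its Laplace transform oscillate like $e^{-z\Delta}/z$. We show that a Markov model can follow only a limited number of these oscillations. The classical restriction of this kind is the Dmitriev--Dynkin bound for a single eigenvalue, \cite{DD}. A comparison of a directed Laplacian with its symmetric part, different from the one below, is given in \cite{Cohen}.

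\begin{lemma}\label{valence}
Let $D$ be an $N\times N$ matrix with nonpositive off-diagonal entries and positive row sums. Let $\alpha\ge0$ be a row vector with $\alpha\one\le1$, and let $0\le\beta\le D\one$. Put $F(z)=\alpha(z+D)^{-1}\beta$. For $M>0$ and a complex number $a\ne F(M)$, the equation $F(z)=a$ has at most
$$
18\sqrt{N\Lambda},\qquad\Lambda=\log\Big(2+\frac{2}{|a-F(M)|}\Big),
$$
distinct solutions in the square $0\le\re z\le M$, $M\le\im z\le2M$.
\end{lemma}

\begin{proof}
Dividing $D$ and $\beta$ by $M$, we may take $M=1$. We may assume $F\not\equiv0$ and delete the states which cannot be reached from the support of $\alpha$. Then $\pi=\alpha D^{-1}$ is positive. We use the norm $\|u\|^2=\sum\pi_i|u_i|^2$.

The matrix $\mathrm{diag}(\pi)D$ has nonpositive off-diagonal entries, positive row sums and nonnegative column sums. Let $S$ and $A$ be its symmetric and antisymmetric parts. The matrix $S$ is strictly diagonally dominant, hence positive definite.

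By the matrix-tree theorem \cite{Tutte}, the determinant of a matrix is a homogeneous polynomial of degree $N$, with nonnegative coefficients, in its row sums and its negated off-diagonal entries. For $0<\zeta\le1$, each of these numbers for $S+\zeta A$ lies between zero and $1+\zeta$ times the corresponding number for $S$. Hence
$$
\prod_l(1+\zeta^2s_l^2)=\frac{\det(S+\zeta A)}{\det S}\le(1+\zeta)^N,
$$
where $\pm is_l$, $s_l>0$, are the nonzero eigenvalues of $S^{-1/2}AS^{-1/2}$. So at most $2\zeta N$ of the $s_l$ exceed $1/\zeta$. In other words, the Hermitian matrix $S-i\zeta A$ has at most $2\zeta N$ negative eigenvalues.

Put $Q=(1+D)^{-1}$ and $W=(2Q-1+i\zeta)/\sqrt{1+\zeta^2}$. For $v=(1+D)u$, direct expansion gives
$$
(1+\zeta^2)\big(\|v\|^2-\|Wv\|^2\big)=4u^*(S-i\zeta A)u .
$$
Thus at most $2\zeta N$ singular values of $W$ exceed 1. The same identity with $\zeta=0$ gives $\|2Q-1\|\le1$, so $\|W\|\le1+\zeta$. Any product of singular values of $W$ with distinct indices is therefore at most $e^{2\zeta^2N}$.

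Next, $0\le Q\beta\le\one$ and $\pi Q\le\pi$. This gives $\|Q\beta\|^2\le\pi Q\beta\le\pi\beta\le1$. Also $0\le\alpha Q=\pi-\pi Q\le\pi$, so the functional $\alpha Q$ has squared norm $\sum(\alpha Q)_i^2/\pi_i\le\alpha Q\one\le1$.

Define $W_a$ as $W$, but with $Q$ replaced by
$$
Q_a=Q+\frac{Q\beta\,\alpha Q}{a-F(1)} .
$$
Then $\|W_a\|\le e^\Lambda$. Since $W_a-W$ has rank one, the $(l+1)$th singular value of $W_a$ is at most the $l$th one of $W$. By Weyl's inequality \cite[Sec.~3.3]{HJ}, the modulus of a product of $l$ eigenvalues is at most the product of the $l$ largest singular values. For $W_a$ this is at most $e^{\Lambda+2\zeta^2N}$.

If $F(z)=a$, the resolvent identity shows that $(z+D)^{-1}\beta$ is an eigenvector of $Q_a$ with eigenvalue $1/(1-z)$. For $z$ in the square, the corresponding eigenvalue of $W_a$ has squared modulus
$$
1+\frac{4(\re z+\zeta\im z)}{(1+\zeta^2)|1-z|^2}\ge1+\frac{2\zeta}5\ge e^{\zeta/3}.
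$$
So the number of solutions is at most $6(\Lambda+2\zeta^2N)/\zeta$. If $\Lambda\le N$, take $\zeta=\sqrt{\Lambda/N}$. Otherwise use the fact that there are at most $N$ eigenvalues.
\end{proof}

\subsection{Lower bound}\label{lower}

Take a line from a neuron $u$ to a neuron $v$, with delay $\Delta$. Let $t_1<t_2$ be the first two spikes of the network after time 0. Let $\mathcal B$ be the event that $\Delta_d<t_1<2\Delta_d$ and that the first spike is fired by $u$. It has positive probability in both regimes, since the stationary network is at rest with positive probability. Define $f$ by
$$
f(t)\,dt=e^{-t}\,\Prob\{\mathcal B,\ t_2-t_1\in dt,\ \text{the second spike is fired by }v\}.
$$

On $\mathcal B$ all lines are empty just before $t_1$, so this spike enters every line leaving $u$. Condition on the spike trains up to $t_1$. Let $a_w(t)$ be the time elapsed at $t_1+t$ since the neuron $w$ was last put at rest, supposing that no further spike has occurred. The conditional density of a next spike of $v$ at $t_1+t$ is
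$$
\phi_v(a_v(t))\exp\Big(-\int_0^t\sum_w\phi_w(a_w(s))\,ds\Big).
$$
By (\ref{hazard}), it is bounded and uniformly Lipschitz between the delays. At $t=\Delta$ it drops from a positive value to zero, which is the jump found in \cite{V1508,VS}. Hence $f$, extended by zero to $t<0$, has a derivative $\chi$ which is a finite measure with an atom at $\Delta$.

Let a Markov model with $N$ states have error at most $\eps$. Its counterpart of $f$ is $\tilde f(t)=\alpha e^{-tD}\beta$. Here $\alpha$ is the distribution of the state after the first spike, restricted to $\mathcal B$; the matrix $1-D$ generates the chain killed at its next spike; and $\beta$ lists the rates of spikes of $v$. These satisfy the conditions of Lemma~\ref{valence}. Writing $e^{-t}=\int_t^\infty e^{-s}ds$ and using (\ref{error}), we get
$$
\|f-\tilde f\|_1\le\int_0^\infty2\eps(1+2\Delta_d+s)e^{-s}\,ds\le C\eps .
$$

The Laplace transforms of $f$ and $\tilde f$ are $\hat f(z)=\hat\chi(z)/z$ and $F(z)$. Consider the rectangle
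$$
\Omega=\{1\le\re z\le2,\ M\le\im z\le2M\},\qquad M\ge2.
$$
On it both $|F-\hat f|$ and $|F'-\hat f'|$ are at most $C\eps$. By dominated convergence, as $M\to\infty$ the mean value over $\Omega$ of $e^{i\Delta\im z}\hat\chi'(z)$ tends to
$$
-\Delta\,\chi(\{\Delta\})\int_1^2e^{-s\Delta}\,ds\ne0 .
$$
Since $z\hat f'=\hat\chi'-\hat\chi/z$, the mean value of $|\hat f'|$ over $\Omega$ is at least $2c_0/M$ for some $c_0>0$ and all large $M$.

Take $M=c_1/\eps$, with $c_1$ so small that $C\eps\le c_0/M$. Then $|F|\le C/M$ on $\Omega$, and the mean value of $|F'|$ is at least $c_0/M$. The integral of $|F'|^2$ over $\Omega$ is the area of the image of $\Omega$, counted with multiplicity. The Cauchy--Schwarz inequality and Lemma~\ref{valence} now give
$$
\frac{c_0^2}{M}\le\iint_\Omega|F'|^2
\le18\sqrt N\iint_{|a|\le C/M}\sqrt{\log\Big(2+\frac2{|a-F(M)|}\Big)}\,d^2a
\le\frac{C\sqrt{N\log M}}{M^2}.
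$$
For the last step, note that the integral is largest when $F(M)=0$. Thus $N\ge cM^2/\log M$, and the proof of Theorem~\ref{main} is complete.

\subsection{Models driven by the input stream}

Here we prove Theorem~\ref{driven}. Choose $r>0$ with $2r\le r_0$ and $4kr\le\Delta$. For $i=1,\dots,k$ let $J_i=[(4i-3)r,(4i-2)r]$. Let $\mathcal A$ be the event that the input on $[0,2\Delta]$ consists of exactly the following impulses, for each $i$:
\begin{itemize}
\item $n-1$ impulses in $J_i-r$, and one at a point $x_i\in J_i$;
\item one impulse at $\Delta+u_i$ with $u_i\in J_i$, and $n-1$ impulses in $J_i+\Delta+r$.
\end{itemize}
This event has positive probability, and we condition on it. The vectors $x=(x_i)$ and $u=(u_i)$ are then independent and uniform on a cube of side $r$.

The neuron fires at $x_1,\dots,x_k$, and all these spikes enter the line. It is put at rest at each $\Delta+x_i$. Therefore it fires in $J_i+\Delta+r$ if and only if $x_i<u_i$. A model which repeats the spikes thus answers all $k$ questions ``is $x_i<u_i$?''. Its answers depend on $x$ only through its state $Z$ at time $\Delta$.

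Draw $x'$ from the distribution of $x$ given $Z$, conditionally independently of everything else. The answers are wrong for $x'$ with the same probability as for $x$. They are wrong for at least one of the two if some $u_i$ lies between $x_i$ and $x_i'$. Since $u$ is independent of $(x,x')$,
$$
\frac{2\eps}{\Prob(\mathcal A)}\ge\frac1r\,\E\max_i|x_i-x_i'| .
$$
Given $Z=z$, the density of $x$ is at most $r^{-k}/\Prob\{Z=z\}$. For a model with $N$ states this gives
$$
\Prob\{\max_i|x_i-x_i'|\le sr\}\le N(2s)^k.
$$
With $s=\frac12(2N)^{-1/k}$ the right-hand side is $1/2$. Hence $\eps\ge\frac18\Prob(\mathcal A)(2N)^{-1/k}$, which proves Theorem~\ref{driven}.

\section{Conclusions and discussion}

We have determined the exponent in the number of Markov states needed to reproduce the firing statistics of a finite network of Poisson-driven neurons, with thresholds at least 2 and at least one delayed fast inhibitory line. The exponent is 2, see Theorem~\ref{main}. The lower bound gives a quantitative form to the conclusion of \cite{VS} that the jump at the delay time prevents a simple description. The upper bound shows that, at the level of the exponent, this one jump accounts for the whole difficulty. Further neurons, further lines and an unlimited number of impulses in transit do not increase it.

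The model which attains this exponent does not imitate the mechanism of the network. Its state contains a choice about the future, namely how close each traveling impulse will come to another event. A device which has to respond to an external input cannot make that choice, and the number of its states obeys the stronger lower bound of Theorem~\ref{driven}. The size of a hidden Markov model which fits a spike train may therefore be much smaller than the size of any finite-state device with the same response to input.

Several limitations remain. The upper bound is asymptotic for a fixed network, and we have not tried to make its constants practical. The factor $\eps^{o(1)}$ between the two bounds is not determined. The upper bound applies to any subset of the spike trains, but the lower bound was proved with all neurons recorded, and the exponent may be smaller if only some of them are. Finally, the proofs use the complete reset in Prop3, and we make no claim for partial or slow inhibition.

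\end{document}
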